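\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}

\begin{document}
\title{Isoperimetry and cut-off phenomena for penalized image segmentation with bounded or Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For small collections of models, the minimal penalty is the same under Rademacher errors as under Gaussian errors. We show that in image segmentation it does not even have the same order of magnitude. Consider least squares over all the segmentations of a discrete torus with $n$ pixels, in dimension $d\geq2$. For a boundary with $k\ll n$ edges, the minimal penalty is $\sigma^2k\log(n/k)/d$ under Gaussian errors. Under i.i.d.\ bounded errors it is $\kappa_*k(\log(n/k))^{1/d}$, where $\kappa_*$ is an explicit functional of their distribution. Below the critical constant, the risk is at least of order $n$ for every image. Above it, with a large enough second-order term in the penalty, an oracle inequality holds with leading constant arbitrarily close to $1$ and a bounded remainder. We deduce the exact asymptotic minimax risk over images with at most $k$ boundary edges, for observations in $[0,1]$ when $(\log n)^{1-1/d}\ll k\ll n$, and for Gaussian errors when $1\ll k\ll n$. In both cases the minimax risk is equivalent to the minimal penalty, and doubling this penalty doubles the maximal risk.
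\end{abstract}

\section{Introduction}

A penalized least-squares criterion breaks down abruptly when its penalty becomes too small. Birg\'e and Massart \cite{BM07} analyzed this cut-off under Gaussian errors. It underlies the slope heuristics, which locates the minimal penalty from the data and then doubles it. Massart and Rivoirard \cite{MR} proved, by concentration arguments, that for nested or polynomial collections of models the cut-off occurs at the same place under Rademacher errors.

For exponentially large collections, Arlot \cite[Section R.4.5]{Arl19b}, following a remark of Birg\'e, conjectured that the minimal and optimal penalties depend strongly on the distribution of the errors. He pointed out that calibration from the data then requires a relation between these two penalties that does not involve this distribution. Our purpose is to settle these questions for a classical large collection, that of all the segmentations of an image.

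Let $T=(\Z/\ell\Z)^d$, with $d\geq2$ and $\ell\geq3$. This torus has $n=\ell^d$ sites and $N=dn$ nearest-neighbor edges. One observes
$$Y=f+\epsilon$$
in the Euclidean space $\mathbb R^T$, where the errors $\epsilon_v$ are independent and centered. The boundary $\partial g$ of an image $g$ is the set of edges at whose endpoints $g$ takes different values. Each set of edges $m$ defines a linear model $S_m=\{g:\partial g\subseteq m\}$, of dimension at most $|m|+1$. The least-squares estimator $\hat f_m$ averages $Y$ over each connected component that is left when $m$ is removed. We select $\hat m$ by minimizing
\begin{equation}\label{crit}
\operatorname{crit}(m)=-\|\hat f_m\|^2+\pen(|m|).
\end{equation}
A linear penalty gives the Potts, or piecewise constant Mumford--Shah, estimator \cite{MS}.

There are $\binom Nk$ sets of $k$ edges. The general theorems of \cite{BM01} and \cite[Theorem 6]{MR}, with weights depending on $k$, therefore lead to a penalty of order $k\log(n/k)$, for Gaussian and Rademacher errors alike. Fan and Guan \cite{FG} studied Gaussian errors on general graphs. They obtained oracle inequalities with a penalty of order $\log n$ per edge, together with minimax lower bounds, both up to multiplicative constants. We refer to \cite{Boy,Leb,Ver} for change-point detection, which is the case $d=1$, and to \cite{Arl19} for a survey of minimal penalties.

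Pure noise in dimension $2$ already suggests that the two types of errors behave differently. Under standard Gaussian errors, isolating the largest pixel lowers the residual sum of squares by about $2\log n$ and costs $4$ edges. Under Rademacher errors a single pixel is worth little, but there is a square of side $t\approx(\log_2n)^{1/2}$ on which all the signs are positive. Isolating it earns $t^2$ and costs $4t$ edges. The gain per edge is thus of order $\sqrt{\log n}$, and it results from a balance between large deviations and isoperimetry.

We prove that such cubes determine the minimal penalty exactly. It has the form $\kappa_*k(\log(n/k))^\alpha$, with the following values. Here $\Lambda^*$ is the Cram\'er transform of the errors, and $\operatorname{kl}(p,q)$ is the Kullback--Leibler divergence between Bernoulli distributions.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
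Errors & $\alpha$ & $2d\,\kappa_*$\\ \hline
Gaussian with variance $\sigma^2$ & $1$ & $2\sigma^2$\\
i.i.d., tails $e^{-(1+o(1))(a/\theta)^\beta}$, $2\leq\beta<2d$ & $2/\beta$ & $\theta^2$\\
i.i.d.\ and bounded & $1/d$ & $\sup_{a\neq0}a^2/\Lambda^*(a)^{1/d}$\\
worst case for observations in $[0,1]$ & $1/d$ & $\sup_{p\neq q}(p-q)^2/\operatorname{kl}(p,q)^{1/d}$
\end{tabular}
\end{center}
For $d=2$, Rademacher errors give $\kappa_*\approx0.30$, and the last line gives $\kappa_*\approx0.13$.

Theorem \ref{oracle} provides an oracle inequality with leading constant close to $1$ above $\kappa_*$. Theorem \ref{cutoff} shows that, for the i.i.d.\ errors of the table, the criterion overfits every image below $\kappa_*$. For observations in $[0,1]$ and for Gaussian errors, Theorem \ref{minimax} shows that
$$\inf_{\check f}\ \sup_{|\partial f|\leq k}\E\|\check f-f\|^2\sim\kappa_*\,k\,(\log(n/k))^\alpha\qquad\text{when }(\log n)^{1-\alpha}\ll k\ll n.$$
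To our knowledge the rate is new for bounded observations, and the constants are new in every case. In terms of maximal risk, the relation between optimal and minimal penalties is the same in all four lines of the table: their ratio is $1$.

Several ingredients are classical. The appearance of the Cram\'er transform on windows of logarithmic volume is the Erd\H os--R\'enyi law \cite{ER}, and the counting of boundaries goes back to Peierls \cite{Pei}. Our minimax lower bound adapts the one for sparse vectors \cite{DJHS}, a problem in which logarithmic penalties are known to be sharply minimax \cite{ABDJ,WZ}. The main new step is the upper bound. We show that the selected segmentation has a much shorter description than a generic segmentation of the same length, because isolated small regions are removed by the criterion except at a few exceptional places.

Section 2 is probabilistic and establishes this fact. Section 3 draws the statistical consequences. All the results concern exact minimizers of the criterion, whose computation we do not discuss, and none of them is claimed for $d=1$.

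\section{Isoperimetry and chi-square type statistics on the torus}

\subsection{Three frameworks for the errors}

Each of the following frameworks comes with a rate function $J$, an exponent $\alpha$ and a constant $\kappa_*$. We write $\Lambda^*(a)=\sup_t(ta-\log\E e^{t\epsilon_v})$.
\begin{itemize}
\item[(A)] The errors are i.i.d., centered and non-degenerate, and $\E\exp(c|\epsilon_v|^{2d})<\infty$ for some $c>0$. This covers all bounded errors. We set $J=\Lambda^*$, $\alpha=1/d$ and
\begin{equation}\label{kappa}
\kappa_*=\frac1{2d}\sup_{a\neq0}\frac{a^2}{J(a)^{1/d}}.
\end{equation}
\item[(B)] The errors are i.i.d.\ and centered, and $-\log\P\{|\epsilon_v|>a\}\sim(a/\theta)^\beta$ as $a\to\infty$, where $\theta>0$ and $2\leq\beta<2d$. We set $J=\Lambda^*$, $\alpha=2/\beta$ and $\kappa_*=\theta^2/(2d)$. Gaussian errors correspond to $\beta=2$ and $\theta^2=2\sigma^2$.
\item[(C)] The $Y_v$ are independent, take their values in $[0,1]$ and have means $f_v$. Their distributions are otherwise arbitrary. We set $J(a)=\inf\{\operatorname{kl}(p,q):p-q=a\}$ and $\alpha=1/d$, and we define $\kappa_*$ by \eqref{kappa}.
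\end{itemize}
Constants may depend on $d$, on the parameters fixed in a statement and, in (A) and (B), on the distribution of the errors. They never depend on $n$ or $f$.

Write $\bar x_A$ for the average of a vector $x$ over a set of sites $A$. In each framework there is $s>0$ such that
\begin{equation}\label{subg}
\E e^{t\epsilon_v}\leq e^{s^2t^2/2}\quad\text{and}\quad J(a)\geq\frac{a^2}{2s^2}\qquad\text{for all real }t,a,
\end{equation}
and, for all $A$ and $x\geq0$,
\begin{equation}\label{chernoff}
\P\{|A|\,J(\bar\epsilon_A)>x\}\leq2e^{-x}.
\end{equation}
In (A) and (B), these follow from the sub-Gaussian tails and from Chernoff's bound. In (C), \eqref{subg} holds with $s=1/2$ by Hoeffding's lemma and Pinsker's inequality, and \eqref{chernoff} follows from \cite[Theorem 1]{Hoe} because $J(\bar\epsilon_A)\leq\operatorname{kl}(\bar Y_A,\bar f_A)$.

For a convex function $\varphi$ on $\mathbb R$, Young's inequality $t\epsilon_v\leq\varphi(\epsilon_v)+\varphi^*(t)$ gives
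\begin{equation}\label{young}
\Lambda^*\geq\varphi-\log\E e^{\varphi(\epsilon_v)}.
\end{equation}
Together with \eqref{subg}, this shows that $\kappa_*$ is finite in (A). It is finite in (C) because $J(a)=\infty$ for $|a|>1$. It is positive in both cases because $J$ is finite near $0$.

\subsection{An isoperimetric bound for the energy}

For a finitely supported function $w$ on $\Z^d$, put $J(w)=\sum_vJ(w_v)$. The next result bounds the gain per edge that a fluctuation of probability $e^{-L}$ can produce.

\begin{proposition}\label{droplet}
In each framework, let $\kappa>\kappa_*$. For all large enough $L$, every finitely supported $w$ with $J(w)\leq L$ satisfies
$$\|w\|^2\leq\kappa L^\alpha|\partial w|.$$
\end{proposition}

\begin{proof}
Let $V$ be the size of the support of $w$, and let $P_i$ be the number of lines in direction $i$ that meet this support. Each such line carries at least two edges of $\partial w$. The Loomis--Whitney inequality \cite{LW} states that $\prod_iP_i\geq V^{d-1}$, so that
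\begin{equation}\label{iso}
|\partial w|\geq2\sum_iP_i\geq2d\,V^{1-1/d}.
\end{equation}
In (A) and (C) we have $a^2\leq2d\kappa_*J(a)^{1/d}$. By H\"older's inequality and \eqref{iso},
$$\|w\|^2\leq2d\kappa_*V^{1-1/d}L^{1/d}\leq\kappa_*L^{1/d}|\partial w|.$$
In (B), fix $\theta'>\theta$. Using \eqref{young} for large $|a|$ and \eqref{subg} for bounded $|a|$, we get $a^2\leq\theta'^2J(a)^\alpha+CJ(a)^{1/d}$ for all $a$. Since $1/d<\alpha\leq1$, the same argument gives
$$\|w\|^2\leq(\theta'^2L^\alpha+CL^{1/d})\,|\partial w|/(2d).$$
It remains to take $\theta'$ close to $\theta$.
\end{proof}

\subsection{Application to stable segmentations}

A model selected by \eqref{crit} cannot be improved by deleting edges. We isolate this property.

\begin{definition}
Let $\lambda>0$. A set of edges $m$ is $\lambda$-stable if
$$\|\hat f_m-g'\|^2\geq\lambda(|m|-|\partial g'|)\qquad\text{for all }g'\in S_m.$$
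\end{definition}

Stability depends on the data. Taking $g'=\hat f_m$ shows that it implies $\partial\hat f_m=m$.

Fix a deterministic image $g$, which will serve as a benchmark. Set
$$R=\|g-f\|^2+|\partial g|,$$
and let $\chi_m$ be the norm of the orthogonal projection of $\epsilon$ onto $S_m+\mathbb Rg$.

\begin{theorem}\label{stable}
In each framework, let $\kappa>\kappa_*$. There are constants $L_0$ and $C$ with the following property. For all $n$, $f$ and $g$, there is a random variable $Z\geq0$ with $\E Z\leq C$ such that, simultaneously for all integers $L\in[L_0,\log n]$ and all $\kappa L^\alpha$-stable sets $m$,
\begin{equation}\label{chi}
\chi_m^2\leq C\left(|m|\log L+\frac{\|\hat f_m-f\|^2+R+ne^{-L}}{L}\right)+Z.
\end{equation}
\end{theorem}

The point is that an edge contributes only $\log L$ to \eqref{chi}, which is negligible compared with the price $\kappa L^\alpha$ that it pays. The proof rests on two claims, one geometric and one probabilistic. We first introduce some vocabulary. The constant $L_0$ will be increased whenever necessary.

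Fix an integer $L\in[L_0,\log n]$ and set $r=L^3$ and $\rho=2L^4$. Distances are taken in the sup norm, and $B(v,\rho)$ is the ball of center $v$ and radius $\rho$. Since $\ell\geq e^{L/d}$, any ball of radius $\rho+1$ in $T$ can be identified with a ball of $\Z^d$.

The \emph{base} of the edge $\{v,v+e_i\}$ is $v$. Two edges are close if their bases are at distance at most $2r$. A \emph{cluster} is a nonempty set of edges which is connected for this relation. Its \emph{root} is the base of its first edge, in some fixed order. Every set $m$ splits into maximal clusters, which we call the clusters of $m$.

Let $V_\gamma$ be the set of sites within distance $r$ of a base of the cluster $\gamma$. This set is connected. When $\gamma$ ranges over the clusters of $m$, the sets $V_\gamma$ are disjoint, and an edge of $m$ whose base is in $V_\gamma$ belongs to $\gamma$.

A cluster is \emph{small} if it has at most $L$ edges. If $\gamma$ is small and has root $v$, then $V_\gamma\subseteq B(v,\rho)$, and we may view $\gamma$ in $\Z^d$. Removing it from $\Z^d$ leaves at most $|\gamma|$ finite components, all contained in $B(v,\rho)$. We set
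$$w_\gamma=\sum_A\bar\epsilon_A\mathbf 1_A,$$
where $A$ ranges over these components. Note that $\partial w_\gamma\subseteq\gamma$. Fix $\kappa_1\in(\kappa_*,\kappa)$. A site is \emph{bad} if it is the root of some small cluster $\gamma$ such that
\begin{equation}\label{bad}
\|w_\gamma\|^2>\kappa_1L^\alpha|\gamma|.
\end{equation}
Let $B_L$ be the number of bad sites. It depends on the errors only.

Finally, a site $v$ is an \emph{anchor} if the oscillation of $f$ on $B(v,\rho)$ exceeds $1/L$. Anchors are deterministic. There is an exponent $p$, depending only on $d$, such that
\begin{equation}\label{count}
\#\{\text{clusters with }k\text{ edges and a given root}\}\leq L^{pk},\qquad\#\{\text{anchors}\}\leq L^pR.
\end{equation}
The first bound holds because a graph of maximal degree $\Delta$ has at most $(e\Delta)^k$ connected sets of size $k$ through a given vertex, and here $\Delta\leq d(4r+1)^d$. For the second one, let $v$ be an anchor. Either $B(v,\rho)$ contains an edge of $\partial g$, or $g$ is constant on this ball and the sum of $(f-g)^2$ over it is at least $1/(2L^2)$. Hence there are at most $(2\rho+1)^d(|\partial g|+2L^2\|f-g\|^2)$ anchors.

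\begin{claim}\label{geometry}
If $m$ is $\kappa L^\alpha$-stable, the number of clusters of $m$ whose root is not an anchor is at most
$$\frac{|m|}L+\frac{\|\hat f_m-f\|^2}{L^2}+B_L.$$
\end{claim}

\begin{proof}
At most $|m|/L$ clusters fail to be small. Let $\gamma$ be a small cluster of $m=\partial\hat f_m$ whose root $v$ is not an anchor.

We first erase $\gamma$ from the fit. On the oriented edges of $\Z^d$, let $\omega$ be equal to the increment of $\hat f_m$ on $\gamma$, and to $0$ elsewhere. If a unit square contains an edge of $\gamma$, then all its edges that lie in $m$ lie in $\gamma$. Therefore $\omega$ sums to zero around every unit square, and it is the gradient of a function $u$ on $\Z^d$ with $\partial u=\gamma$. As $d\geq2$, the complement of a ball is connected, so we may take $u=0$ outside $B(v,\rho)$.

Let $U$ be the support of $u$. By \eqref{iso}, $|U|\leq L^2$. Starting from a site of $U$ in direction $e_1$, one crosses an edge of $\gamma$ within $L^2$ steps. Thus $U$ and its neighbors lie in $V_\gamma$. The function $\hat f_m-u$ has no jump inside the connected set $V_\gamma$, so for some real number $c$,
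\begin{equation}\label{local}
\hat f_m=c+u\quad\text{on }V_\gamma.
\end{equation}
Viewing $u$ on the torus, we have $\partial(\hat f_m-u)=m\setminus\gamma$. Stability then gives
\begin{equation}\label{energy}
\|u\|^2\geq\kappa L^\alpha|\gamma|.
\end{equation}

Suppose first that $|f_v-c|>2/L$. Since $v$ is not an anchor, $|f-c|>1/L$ on $V_\gamma$. By \eqref{local}, the sum of $(\hat f_m-f)^2$ over $V_\gamma\setminus U$ is at least $((2r+1)^d-L^2)/L^2\geq L^2$. The sets $V_\gamma$ being disjoint, there are at most $\|\hat f_m-f\|^2/L^2$ such clusters.

Suppose now that $|f_v-c|\leq2/L$, so that $|f-c|\leq3/L$ on $U$. Consider a component $A$ of the torus deprived of $m$, and assume that it meets $U$. The function $u$ is constant on $A$, so $A\subseteq U$. Every edge of $m$ that touches $A$ belongs to $\gamma$, so $A$ is one of the components defining $w_\gamma$. On $A$ we have
$$c+u=\bar Y_A=\bar f_A+w_\gamma.$$
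Hence $|u-w_\gamma|\leq3/L$ on $U$, and $\|w_\gamma\|\geq\|u\|-3$. For $L_0$ large enough, \eqref{energy} implies \eqref{bad}, and $v$ is bad. Distinct clusters of $m$ have distinct roots, which proves the claim.
\end{proof}

\begin{claim}\label{rare}
The random variable $Z_1=\sum_L(LB_L-ne^{-L}/L)_+$, where $L$ ranges over the integers of $[L_0,\log n]$, has an expectation bounded by a constant.
\end{claim}

\begin{proof}
Choose $\tau\in(0,1/8]$ such that $\kappa_*(1+4\tau)^\alpha<\kappa_1$. Let $\gamma$ be a fixed small cluster with $k$ edges. By Proposition \ref{droplet} at level $(1+4\tau)L$, and by \eqref{subg}, inequality \eqref{bad} implies
$$J(w_\gamma)\geq\max\left\{(1+4\tau)L,\ \frac{\kappa_1L^\alpha k}{2s^2}\right\}.$$
The variable $J(w_\gamma)$ is a sum of at most $k$ independent terms $|A|J(\bar\epsilon_A)$. By \eqref{chernoff}, $\E e^{(1-\tau)J(w_\gamma)}\leq(2/\tau)^k$. We apply Markov's inequality, write $1-\tau=(1-2\tau)+\tau$, and use $(1-2\tau)(1+4\tau)\geq1+\tau$. The probability of \eqref{bad} is then at most
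$$e^{-(1+\tau)L}\left(\frac2\tau\exp\Big(-\frac{\tau\kappa_1L^\alpha}{2s^2}\Big)\right)^k.$$
Summing over clusters with \eqref{count}, we find that each site is bad with probability at most $e^{-(1+\tau)L}$, provided $L_0$ is large enough.

Whether $v$ is bad depends only on the errors in $B(v,\rho)$. Consequently
$$\E B_L\leq ne^{-(1+\tau)L}\quad\text{and}\quad\operatorname{Var}(B_L)\leq(4\rho+1)^d\,ne^{-(1+\tau)L}.$$
If $\E X\leq a/2$, then $(X-a)_+\leq(X-\E X)^2/(2a)$. Taking $X=LB_L$ and $a=ne^{-L}/L$, we obtain
$$\E Z_1\leq\sum_{L\geq1}L^3(8L^4+1)^de^{-\tau L}<\infty,$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
We use a weighted union bound, as in \cite{BM01,MR}, but with weights that depend on $f$. This is legitimate because the weights do not enter the penalty. For a cluster $\gamma$, set
$$x_L(\gamma)=(p+1)|\gamma|\log L+\begin{cases}(p+1)\log L&\text{if its root is an anchor,}\\2L&\text{otherwise.}\end{cases}$$
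Let $x_L(m)$ be the sum of $x_L(\gamma)$ over the clusters of $m$. By \eqref{count},
$$\sum_me^{-x_L(m)}\leq\prod_\gamma\big(1+e^{-x_L(\gamma)}\big)\leq e^{\Sigma_L},\qquad\text{where }\Sigma_L=R/L+ne^{-2L}.$$
Let $\Pi$ be the projection onto $S_m+\mathbb Rg$, whose rank is at most $|m|+2$, and let $G$ be an independent standard Gaussian vector. By \eqref{subg},
$$\E e^{\chi_m^2/(4s^2)}=\E e^{\langle\Pi G,\epsilon\rangle/(\sqrt2s)}\leq\E e^{\|\Pi G\|^2/4}\leq e^{|m|+1}.$$
The variable
$$Z_2=\sum_LL^{-2}\sum_m\exp\left(\frac{\chi_m^2}{4s^2}-|m|-1-x_L(m)-\Sigma_L\right)$$
therefore has expectation at most $1$. Since $\log Z_2\leq Z_2$, we have for all $L$ and $m$
\begin{equation}\label{union}
\frac{\chi_m^2}{4s^2}\leq|m|+1+2\log L+x_L(m)+\Sigma_L+Z_2.
\end{equation}
If $m$ is $\kappa L^\alpha$-stable, Claim \ref{geometry} and the definition of $Z_1$ give
$$x_L(m)\leq2(p+1)|m|\log L+2|m|+\frac{2\|\hat f_m-f\|^2+2ne^{-L}}L+2Z_1.$$
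We insert this into \eqref{union}. For $m\neq\emptyset$, the term $1+2\log L$ is absorbed by $|m|\log L$. Thus \eqref{chi} holds in all cases with $Z=4s^2(2Z_1+Z_2)+\chi_\emptyset^2$, whose expectation is bounded by Claim \ref{rare}.
\end{proof}

\section{Model selection for images}

We study two estimators. The first one, denoted by $\hat f$, is obtained from \eqref{crit} with $\pen(0)=0$ and
\begin{equation}\label{pen}
\pen(k)=\kappa\,k\left(b+\log\frac Nk\right)^\alpha,\qquad\kappa>0,\quad b\geq2.
\end{equation}
This penalty is increasing and concave on $[0,N]$. The second one is the Potts estimator $\tilde f_\lambda$, obtained with the linear penalty $\lambda k$. Since both penalties are increasing, the selected set of edges is the boundary of the estimator. The estimator then minimizes, over all images $g$, the sum of $\|Y-g\|^2$ and the penalty at $|\partial g|$. Ties are broken in any measurable way.

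\subsection{An oracle inequality with leading constant close to one}

\begin{theorem}\label{oracle}
In each framework, let $\kappa_0>\kappa_*$ and $\eta\in(0,1)$. There are constants $b_0$ and $C$ such that, for all $n$, $f$, $\kappa\geq\kappa_0$ and $b\geq b_0$,
\begin{equation}\label{oracleE}
\E\Big[\|\hat f-f\|^2+\pen(|\partial\hat f|)\Big]\leq(1+\eta)\min_g\Big(\|g-f\|^2+\pen(|\partial g|)\Big)+C.
\end{equation}
More precisely, for each $g$ there is $Z\geq0$ with $\E Z\leq C$ such that, simultaneously for all $\kappa\geq\kappa_0$ and $b\geq b_0$,
\begin{equation}\label{oracleP}
\|\hat f-f\|^2+\pen(|\partial\hat f|)\leq(1+\eta)\Big(\|g-f\|^2+\pen(|\partial g|)\Big)+Z,
\end{equation}
and, simultaneously for all $L\in[b_0,\log n]$ and $\lambda\geq\kappa_0L^\alpha$,
\begin{equation}\label{oracleL}
\|\tilde f_\lambda-f\|^2+\lambda|\partial\tilde f_\lambda|\leq(1+\eta)\Big(\|g-f\|^2+\lambda|\partial g|\Big)+ne^{-L}+Z.
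\end{equation}
\end{theorem}

The penalty appears on both sides. The estimator is therefore a near-minimizer of the criterion that one would compute from the noiseless image.

\medskip
\begin{proof}
Put $H(g')=\|g'-f\|^2+\pen(|\partial g'|)$ and $\tau=\eta/12$. Comparing $\hat f$ with $g$ in the criterion, and using $\|\hat f-g\|^2\leq2H(\hat f)+2H(g)$, we get
\begin{equation}\label{basic}
H(\hat f)-H(g)\leq2\langle\epsilon,\hat f-g\rangle\leq\tau^{-1}\chi_{\hat m}^2+2\tau\big(H(\hat f)+H(g)\big).
\end{equation}
It is enough to find $Z'\geq0$, with bounded expectation and not depending on $(\kappa,b)$, such that
\begin{equation}\label{goal}
\chi_{\hat m}^2\leq\tau^2\big(H(\hat f)+H(g)\big)+Z'.
\end{equation}
Indeed, \eqref{basic} then yields $(1-3\tau)H(\hat f)\leq(1+3\tau)H(g)+Z'/\tau$, which implies \eqref{oracleP} and \eqref{oracleE}.

If $\log n<b_0$, we take $Z'=\|\epsilon\|^2$. The case $\hat m=\emptyset$ is handled by adding $\chi_\emptyset^2$ to $Z'$. Otherwise, set
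$$k=|\hat m|,\qquad h=b+\log(N/k),\qquad L=\lfloor h\wedge\log n\rfloor\geq b_0-1.$$
For $g'\in S_{\hat m}$, Pythagoras' identity, optimality and concavity give
$$\|\hat f-g'\|^2=\|Y-g'\|^2-\|Y-\hat f\|^2\geq\pen'(k)\,(k-|\partial g'|).$$
Here $\pen'(k)=\kappa h^\alpha(1-\alpha/h)\geq\frac12(\kappa_0+\kappa_*)L^\alpha$ for $b_0$ large enough. Theorem \ref{stable} thus applies to $\hat m$, with the constant $\frac12(\kappa_0+\kappa_*)$. Moreover, as soon as $\kappa_0b_0^\alpha\geq1$,
$$k\log L\leq\frac{\log L}{\kappa_0L^\alpha}\pen(k),\qquad ne^{-L}\leq ek\leq e\pen(k),\qquad R\leq H(g).$$
For $b_0$ large enough, \eqref{chi} therefore implies \eqref{goal}.

For the linear penalty, the selected set is $\lambda$-stable, and we apply Theorem \ref{stable} at level $\lfloor L\rfloor$. This gives \eqref{goal} with an additional term $\tau^2ne^{-L}$, and \eqref{oracleL} follows in the same way.
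\end{proof}

\subsection{Cut-off for the penalty}

We now show that $\kappa_*$ cannot be lowered. As in \cite[Theorem 9]{MR}, the conclusion holds for every signal.

\begin{theorem}\label{cutoff}
In framework (A) or (B), let $0<\kappa<\kappa_*$ and $b\geq2$. There are $c>0$ and $n_0$ such that, for all $n\geq n_0$ and all $f$, the following holds with probability at least $1-\exp(-n^c)$:
$$|\partial\hat f|\geq cn\quad\text{and}\quad\|\hat f-f\|^2\geq cn,$$
and, for $\lambda=\kappa(\log n)^\alpha$,
$$|\partial\tilde f_\lambda|\geq n^c\quad\text{and}\quad\|\tilde f_\lambda-f\|^2\geq n^c.$$
\end{theorem}

The upper bound used the fact that deleting edges does not help. Here we use the fact that adding a cube does not help either. Say that an image $g$ is \emph{$\lambda$-saturated} if, for every cube $A$ of side $t<\ell$,
\begin{equation}\label{sat}
|\bar Y_A-\bar g_A|\leq(2d\lambda/t)^{1/2}.
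\end{equation}
Adding $(\bar Y_A-\bar g_A)\mathbf 1_A$ to $g$ lowers $\|Y-g\|^2$ by $t^d(\bar Y_A-\bar g_A)^2$, and creates at most $2dt^{d-1}$ boundary edges. Hence $\tilde f_\lambda$ is $\lambda$-saturated. By concavity, $\hat f$ is $(\pen(k)/k)$-saturated, where $k=|\partial\hat f|\vee1$.

\begin{claim}\label{lower}
In framework (A) or (B), let $0<\kappa<\kappa_*$. There are $c\in(0,1)$ and $L_1$ such that, for all $f$ and every integer $L\in[L_1,\log n]$, the following holds with probability at least $1-\exp(-n^c)$. Every $\kappa L^\alpha$-saturated image $g$ satisfies
$$|\partial g|\wedge\|g-f\|^2>ne^{-(1-c)L}.$$
\end{claim}

\begin{proof}
We first find a small $\tau>0$ and, for each large $L$, an integer $t\leq L$ and a number $a>0$ such that, after possibly changing the signs of $Y$, $f$ and $\epsilon$,
\begin{equation}\label{cube}
(2d\kappa L^\alpha/t)^{1/2}\leq(1-4\tau)a\quad\text{and}\quad\P\{\bar\epsilon_A\geq a\}\geq e^{-(1-\tau)L}
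\end{equation}
for a cube $A$ of side $t$.

In (A), choose $a'$, which we may assume positive, such that $a'^2>2d\kappa J(a')^{1/d}$. Take
$$t=\big\lfloor((1-2\tau)L/J(a'))^{1/d}\big\rfloor.$$
The first inequality of \eqref{cube} holds for large $L$ if $\tau$ is small and $a<a'$ is close to $a'$. The second one follows from the lower bound in Cram\'er's theorem. In (B), take $t=1$ and $a=\theta((1-2\tau)L)^{1/\beta}$, with $\tau$ small. In both cases \eqref{cube} shows that $a^2t\to\infty$ with $L$.

Let $q=\lceil\tau^{-2}\rceil$. The torus contains at least $n/(2qt)^d$ disjoint cubes $Q$ of side $qt$. Each of them is tiled by $q^d$ cubes of side $t$, among which we fix one, say $A$, with $\bar f_A\geq\bar f_Q$. Consider the event
$$E_Q=\{\bar\epsilon_A\geq a,\ \bar\epsilon_{Q\setminus A}\leq\tau a\}.$$
By independence and Chebyshev's inequality, $\P(E_Q)\geq e^{-(1-\tau)L}/2$ for large $L$. On $E_Q$,
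$$\bar Y_A-\bar Y_Q\geq(1-q^{-d})(\bar\epsilon_A-\bar\epsilon_{Q\setminus A})\geq(1-2\tau)a.$$
If $g$ is saturated, \eqref{sat} and \eqref{cube} give $|\bar Y_A-\bar g_A|\leq(1-4\tau)a$ and $|\bar Y_Q-\bar g_Q|\leq\tau a$. On $E_Q$ we therefore have
$$\bar g_A-\bar g_Q\geq\tau a\quad\text{and}\quad\bar g_A-\bar f_A\geq4\tau a.$$
The first inequality shows that $Q$ contains an edge of $\partial g$. The second one shows that the sum of $(g-f)^2$ over $Q$ is at least $16\tau^2a^2t^d\geq1$.

The events $E_Q$ are independent. With $c=\tau/2$ and $L$ large, the number of those that occur has a mean $\mu\geq8ne^{-(1-c)L}\geq8n^c$. By Chernoff's bound, it exceeds $\mu/2$ with probability at least $1-e^{-\mu/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cutoff}]
Fix $\kappa'\in(\kappa,\kappa_*)$. We work on the event where the conclusion of Claim \ref{lower} holds with $\kappa'$ for all integers $L\in[L_1,\log n]$. Its probability is at least $1-\exp(-n^c)\log n$. Choose an integer $L_2\geq L_1$ such that
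$$\kappa(b+\log d+1+L)^\alpha\leq\kappa'L^\alpha\qquad\text{for all }L\geq L_2,$$
and assume that $\log n\geq L_2$. Put $k=|\partial\hat f|\vee1$ and $L=L_2\vee\lfloor\log(n/k)\rfloor$. Then $\pen(k)/k\leq\kappa'L^\alpha$, so that
$$|\partial\hat f|\wedge\|\hat f-f\|^2>ne^{-L}.$$
This is impossible if $L=\lfloor\log(n/k)\rfloor$. Hence $L=L_2$, which gives the statement on $\hat f$. The statement on $\tilde f_\lambda$ follows from the choice $L=\lfloor\log n\rfloor$. It remains to decrease $c$.
\end{proof}

\noindent\textbf{Comment.} For the Potts estimator, the whole subcritical range can be described. Let $f$ be constant and $\lambda=\kappa(\log n)^\alpha$, with $0<\kappa<\kappa_*$. Inequality \eqref{oracleL} and Claim \ref{lower}, applied with constants arbitrarily close to $\kappa_*$, give
$$\E\|\tilde f_\lambda-f\|^2=n^{1-(\kappa/\kappa_*)^{1/\alpha}+o(1)}.$$
For $\kappa>\kappa_*$ this risk is bounded. In framework (C), the constant $\kappa_*$ is critical in the worst case. Indeed, it is the supremum over $q$ of the constants that (A) attaches to i.i.d.\ Bernoulli observations with mean $q$.

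\subsection{Calibration from the data}

For bounded errors, $\kappa_*$ is not a function of the variance, so an estimate of the noise level does not suffice to calibrate the penalty. The exponent $\alpha=1/d$, however, is common to all of framework (A), and the constant can be read from the cut-off in the manner of \cite{BM07,Arl19}. Set $L_n=\lceil\log\log n\rceil$ and
$$\hat\kappa=L_n^{-\alpha}\inf\big\{\lambda\geq1:\ |\partial\tilde f_\lambda|\leq ne^{-L_n}\big\}.$$
Let $\pen_*$ denote the penalty \eqref{pen} with $\kappa=\kappa_*$.

\begin{corollary}
Consider framework (A), or framework (B) with $\beta$ known. The following holds as $n\to\infty$, uniformly over the images $f$ such that
$$\min_g(\|g-f\|^2+|\partial g|)\leq n/(\log n)^2.$$
First, $\hat\kappa\to\kappa_*$ in probability. Second, let $\eta\in(0,1)$, and compute $\hat f$ with $\kappa=(1+\eta)\hat\kappa$ and $b=b_n\to\infty$. Then, with probability tending to $1$,
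$$\|\hat f-f\|^2\leq(1+\eta)^3\min_g\Big(\|g-f\|^2+\pen_*(|\partial g|)\Big)+Z,$$
where $Z\geq0$ has bounded expectation.
\end{corollary}

\begin{proof}
Adding the optimality inequalities at two values of $\lambda$ shows that $|\partial\tilde f_\lambda|$ is nonincreasing in $\lambda$. Take $\lambda=\kappa L_n^\alpha$. If $\kappa<\kappa_*$, Claim \ref{lower} gives $|\partial\tilde f_\lambda|>ne^{-L_n}$ with probability tending to $1$. If $\kappa>\kappa_*$, \eqref{oracleL} gives
$$|\partial\tilde f_\lambda|\leq\frac{2n}{(\log n)^2}+\frac{ne^{-L_n}+Z}\lambda,$$
which is at most $ne^{-L_n}$ with probability tending to $1$. This proves the first statement. Hence $(1+\eta)\hat\kappa$ lies between $(1+\eta/2)\kappa_*$ and $(1+\eta)^2\kappa_*$ with probability tending to $1$. Since \eqref{oracleP} holds simultaneously in $\kappa$, we conclude by applying it to the image $g$ that achieves the minimum with $\pen_*$.
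\end{proof}

\subsection{Adaptive estimation and the exact minimax risk}

We finally consider the images with at most $k$ boundary edges. In framework (C), the suprema below are also taken over all the admissible distributions of the observations.

\begin{theorem}\label{minimax}
Let $n\to\infty$, and let $k=k_n$ satisfy $k/n\to0$ and $k/(\log n)^{1-\alpha}\to\infty$. Put $L=\log(n/k)$.
\begin{itemize}
\item[(i)] In each framework, let $\kappa>\kappa_*$ be fixed, and let $b=b_n\to\infty$ with $b_n=o(L)$. Then
$$\sup_{|\partial f|\leq k}\E\|\hat f-f\|^2\sim\kappa\,kL^\alpha.$$
\item[(ii)] In framework (C), and also for Gaussian errors,
$$\inf_{\check f}\ \sup_{|\partial f|\leq k}\E\|\check f-f\|^2\sim\kappa_*\,kL^\alpha,$$
where the infimum is over all estimators. In (C), the same equivalence holds if the observations are restricted to $\{0,1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
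We have $\pen(k)\sim\kappa kL^\alpha\to\infty$. Inequality \eqref{oracleE} with $g=f$, in which $\eta$ is arbitrary because $b_n\to\infty$, gives the upper bound in (i). Letting $\kappa$ decrease to $\kappa_*$ gives the upper bound in (ii). For the lower bounds we fix $\eta\in(0,1)$.

\smallskip
\emph{Lower bound in (ii).} In (C), we take Bernoulli observations, two distinct numbers $p,q\in(0,1)$, and
$$t=\big\lfloor((1-\eta)L/\operatorname{kl}(p,q))^{1/d}\big\rfloor.$$
In the Gaussian case, we take $t=1$, $q=0$ and $p=\sigma\sqrt{2(1-\eta)L}$. Let $j=\lfloor k/(2dt^{d-1})\rfloor$, which tends to infinity by assumption.

The torus contains at least $n/(2t)^d$ disjoint cubes of side $t$. From these we form $j$ groups of $M$ cubes, with $\log M\geq L-O(\log L)$. Independently in each group, we draw one cube uniformly. Let $f$ be equal to $p$ on the chosen cubes and to $q$ elsewhere. Then $|\partial f|\leq k$.

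Let $\pi_1,\ldots,\pi_M$ be the posterior probabilities of the cubes of one group. This group contributes
$$(p-q)^2t^d\,\E\sum_i\pi_i(1-\pi_i)\geq(p-q)^2t^d\big(1-\E\max_i\pi_i\big)$$
to the Bayes risk. Let $W_i$ be the likelihood ratio of the mean $p$ against the mean $q$ on cube $i$. Write $\E_0$ for the expectation when $f\equiv q$, and $\P_1$ for the probability when cube $1$ is chosen. For every $y>0$,
$$\E\max_i\pi_i=\frac1M\,\E_0\max_iW_i\leq\frac yM+\P_1\{W_1>y\}.$$
Under $\P_1$, the variable $\log W_1$ has mean at most $(1-\eta)L$ and variance $O(L)$. With $y=e^{(1-\eta/2)L}$, both terms tend to $0$. The Bayes risk is therefore at least
$$(1-o(1))\,j(p-q)^2t^d=(1-o(1))\,\frac{k(p-q)^2t}{2d}.$$
We conclude by letting $\eta\to0$ and, in (C), by optimizing over $p$ and $q$.

\smallskip
\emph{Lower bound in (i).} We build an image whose features are slightly too weak to be worth their boundaries. Put $\lambda=\pen(k)/k$. In (A) and (B), take $t=1$ and $a^2=2d(1-\eta)\lambda$. In (C), take $a=1$ and $t=\lfloor2d(1-\eta)\lambda\rfloor$. Define $j$ as above, and let $M=\lceil\eta^{-2}\rceil$.

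Since $jt^d=O(kL^\alpha)=o(n)$, we can place $j$ cubes of side $t$ at mutual distances larger than $2Mt$. Let $f$ be equal to $a$ on these cubes and to $0$ elsewhere. Then
$$|\partial f|\leq k,\qquad\|f\|^2\leq(1-\eta)\lambda k,\qquad\|f\|^2\sim(1-\eta)\lambda k.$$

Consider a row of $t$ sites of one cube, extended by $Mt$ sites on each side. Suppose that an image $g$ has at most one jump along this segment. A constant piece of $g$ that contains $i\geq1$ sites of the cube also contains $z\geq Mt$ sites where $f=0$. Its squared error is thus at least $a^2iz/(i+z)\geq(1-\eta^2)a^2i$. Whatever the number $\nu$ of jumps, the squared error on the segment is therefore at least $(1-\eta^2)a^2t-\nu a^2t/2$.

We sum over the disjoint segments in one direction, and then average over the $d$ directions. This gives
$$\|g-f\|^2\geq(1-\eta^2)\|f\|^2-(1-\eta)\lambda|\partial g|.$$
If $|\partial g|\leq k$, then $\pen(|\partial g|)\geq\lambda|\partial g|$. Otherwise $(1-\eta)\pen(|\partial g|)\geq\|f\|^2$. In both cases,
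\begin{equation}\label{weak}
\|g-f\|^2+(1-\eta)\pen(|\partial g|)\geq(1-\eta^2)\|f\|^2.
\end{equation}
On the other hand, \eqref{oracleE} with the benchmark $0$ gives
$$\E\Big[\|\hat f-f\|^2+\pen(|\partial\hat f|)\Big]\leq(1+o(1))\|f\|^2.$$
We take $g=\hat f$ in \eqref{weak}, integrate, and subtract $1-\eta$ times the last inequality. We obtain $\E\|\hat f-f\|^2\geq(1-\eta-o(1))\|f\|^2$. Since $\lambda\sim\kappa L^\alpha$ and $\eta$ is arbitrary, the proof is complete.
\end{proof}

\noindent\textbf{Comment.} With $b_n=\log\log n$, the estimator does not depend on $k$, and the condition $b_n=o(L)$ holds whenever $k\leq n^{1-\delta}$ for some $\delta>0$. In the setting of (ii), it is then adaptively minimax up to the factor $\kappa/\kappa_*$, which can be taken arbitrarily close to $1$. By (i), the choice $\kappa=2\kappa_*$ suggested by the slope heuristics loses exactly a factor $2$ in maximal risk.

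A non-periodic grid differs from the torus by $dn^{1-1/d}$ edges. Statement (ii) therefore also holds on such a grid when $n^{1-1/d}\ll k\ll n$. We do not claim (ii) for a fixed, known, non-Gaussian distribution of additive errors, since an estimator could then exploit the fine structure of that distribution.

\end{document}
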